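# Covering Motifs by Near Cliques: A Quasi-Polynomial Threshold under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapping communities in a network can be modeled by a small family of cliques, or near cliques, that covers all edges and triangles. Li, Dau, Puleo and Milenkovic showed that about $n^3/27$ cliques always suffice for a graph on $n$ vertices, and proposed a heuristic that looks for far fewer near cliques. We show how much an algorithm can gain from this relaxation. Fix $\varepsilon>0$, and let a near clique miss an $\eta$ fraction of its pairs, where $\eta>0$ is a constant that is small in terms of $\varepsilon$. Consider graphs whose edges and triangles can be covered by $n^\varepsilon$ true cliques. Assuming the randomized Exponential Time Hypothesis (ETH), there is a constant $C$ such that no polynomial-time algorithm always finds a cover by $n^3/(\log\log n)^C$ near cliques. Under the same assumption, time $n^{\log n/(\log\log n)^C}$ does not suffice to find a cover by $(n/\log n)^3$ near cliques. In contrast, time $n^{O(\log n)}$ suffices to find a near-clique cover within a factor $O(\log n)$ of the smallest clique cover. The results extend to clique motifs of any fixed size and to $\eta$ that decreases with $n$.

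## 1 Introduction

A classical way to describe overlapping communities is to cover the edges of a network by cliques, and to read each clique as a feature shared by its members [2]. Li, Dau, Puleo and Milenkovic [1] extended this model by asking that triangles be covered as well. They proved that the smallest such cover is NP-hard to compute, and that it has at most $n^3/27$ members for $n\ge7$. Since real communities are rarely complete, they also allowed near cliques, which they sought by simulated annealing. They suggested using the cubic bound to guide the choice of the number of communities.

This leaves open what can be guaranteed when a network really has few communities. The cubic bound is tight for the Turán graph, but that says nothing about graphs with a small cover. Hardness results for exact cliques do not settle the question either, because an algorithm that may output near cliques has more freedom.

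We show that this freedom helps enormously, but only above a quasi-polynomial running time. Suppose that the graph has a cover by $n^\varepsilon$ cliques, and that near cliques may miss a sufficiently small constant fraction of their pairs. For $s\le\log n$, a cover by $(n/s)^3$ near cliques can be found in time $n^{O(s)}$. Under randomized ETH, this exponent is optimal up to a power of $\log\log n$. Thus, until the exponent is close to $\log n$, the cubic bound can be improved only by polylogarithmic factors. Once the exponent is a large multiple of $\log n$, the attainable size falls to $O(n^\varepsilon\log n)$. The lower bound is our main result, and the algorithms are short.

Section 2 reviews earlier work. Section 3 formulates the problem and gives the algorithms, and Section 4 states the lower bounds. Section 5 discusses their meaning for community detection. The proofs are in the Appendix.

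## 2 Clique Covers and Dense Subgraphs

Finding a smallest edge clique cover is NP-hard [3, 4], and so are the versions for triangles and larger cliques [1, 5]. Lund and Yannakakis [6] proved that the edge version is hard to approximate within some power of $n$. Chalermsook, Heydrich, Holm and Karrenbauer [7] obtained the factor $n^{1-\varepsilon}$ for biclique covers, and this carries over to edge clique covers by completing both sides of the bipartite graph. These results concern exact cliques. So do the trade-offs between time and approximation for finding one clique or independent set in [8, 9].

For near cliques, the closest earlier work concerns a single dense subgraph. Feige and Seltser [10] showed that if a graph has a $k$-clique, then a nearly complete subgraph on $k$ vertices can be found in quasi-polynomial time. Braverman, Ko, Rubinstein and Weinstein [11] proved a nearly matching lower bound under deterministic ETH. Their bound persists when the output may be smaller than the clique by a factor $2^{\Omega(\log n/\log\log n)}$. Manurangsi [12] later obtained an almost polynomial gap in density.

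Our lower bound needs two properties that these statements do not provide. In one case, *every* edge and triangle must lie in one of a few cliques. In the other, near cliques must have only logarithmically many vertices, although the first case has cliques of size $n^{1-\varepsilon}$.

## 3 Motif Covers by Near Cliques

### 3.1 Problem Formulation

Throughout, $G$ has $n$ vertices, $t\ge2$ is a fixed integer, and $\log$ denotes the binary logarithm.

A *$t$-cover* of $G$ is a family of vertex sets such that every clique with between $2$ and $t$ vertices lies in some member. Let $\theta_t(G)$ be the smallest size of a $t$-cover by cliques. Thus $\theta_2$ is the intersection number, and $\theta_3$ is the edge-triangle clique cover number of [1].

Let $0<\eta<1$. A set $Q$ is an *$\eta$-near clique* if it contains at most $\eta\binom{|Q|}{2}$ nonadjacent pairs. It is *strong* if each of its vertices is nonadjacent to at most $\eta(|Q|-1)$ of the others. The task is to find a $t$-cover by $\eta$-near cliques that is small compared with $\theta_t(G)$. Our main algorithm outputs strong near cliques, while our lower bounds allow arbitrary ones.

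### 3.2 Two Covering Algorithms

The first algorithm lists near cliques so that every clique lies in one of them, and then selects from the list greedily. The branching rule is that of Kleitman and Winston [13], and the guarantee is a covering counterpart of [10].

> **Algorithm 1. Branching and greedy covering**
>
> **Input:** a graph $G$ and parameters $t,\eta$.
>
> 1. Start from $S=V(G)$ and an empty list.
> 2. If $S$ is a strong $\eta$-near clique, add it to the list.
> 3. Otherwise, take the first $v\in S$ with more than $\eta(|S|-1)$ non-neighbors in $S\setminus\{v\}$. Apply Steps 2–3 to both $S\setminus\{v\}$ and $S\cap N[v]$, where $N[v]$ is the closed neighborhood.
> 4. When the list is complete, repeatedly select the listed set that contains the most uncovered cliques of sizes $2,\dots,t$, until none remain.
>
> **Output:** the selected sets.

**Theorem 1.** *Algorithm 1 runs in time $n^{O(t+(\log n)/\eta)}$ and returns a $t$-cover by at most $\lceil t\,\theta_t(G)\ln n\rceil$ strong $\eta$-near cliques.*

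The second algorithm applies when less time is available. It pads arbitrary small sets with one clique, so its near cliques need not be strong. Its purpose is to show that our lower bound is nearly tight below the threshold as well.

**Theorem 2.** *For every integer $s$ with $2t/\eta\le s\le n$, one can find in time $n^{O(s)}$ a $t$-cover by $\eta$-near cliques of size at most*
$$\max\left\{\Big(\frac{8tn}{\eta s}\Big)^t,\ s^t\,\theta_t(G)\right\}.$$

Both theorems are proved in Appendix 6.1.

## 4 Lower Bounds for Near-Clique Covers

### 4.1 A Gap Reduction

The hard graphs are obtained by adding edges inside the parts of the Turán graph $T(n,t)$, the balanced complete $t$-partite graph. The following theorem uses no complexity assumption.

**Theorem 3.** *Fix $t\ge2$ and $0<\varepsilon<1$. There are constants $\eta_0=2^{-O(t^2/\varepsilon^2)}$ and $C_0$, and a randomized algorithm with the following properties. Its input is a 3-CNF formula $\varphi$ with $m\ge2$ clauses and integers $n,s$ such that*
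$$t\mid n,\qquad C_0\le s\le n,\qquad s\log n\ge C_0\,m(\log m)^{C_0}.$$
*In time polynomial in $n$, it outputs an $n$-vertex graph $G$ containing $T(n,t)$. Put $\eta=\eta_0\min\{1,(\log n)/s\}$. With probability at least $0.9$:*

*(a) if $\varphi$ is satisfiable, then $\theta_t(G)\le n^\varepsilon$;*

*(b) if $\varphi$ is unsatisfiable, then every $\eta$-near clique of $G$ has fewer than $s$ vertices, and every $t$-cover by $\eta$-near cliques has more than $(n/s)^t$ members.*

The proof, in Appendices 6.2 and 6.3, has two stages.

The first stage builds a bounded-degree graph $H$. We start from the quasi-linear PCP of Bafna, Minzer and Vyas [15], apply the test of Samorodnitsky and Trevisan [16], and form the conflict graph of Feige et al. [19]. Randomizing the correct proof so that every vertex is likely to be covered is an idea of Feige and Kilian [20], developed further by Khot [21]. We randomize locally, so that distant vertices of $H$ are covered independently.

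In the second stage, each vertex of $G$ receives a random sequence of $\Theta(\log n)$ vertices of $H$. This combines randomized graph products [22] with birthday repetition [23, 11]. Local independence lets us cover any $t$ compatible sequences at once. The few dependent entries are handled by Alon's random deletion argument [24], which also underlies Theorem 4 of [1]. To rule out near cliques, we find a large matching of conflicting entries and show that it cannot be concentrated on few pairs of sequences.

### 4.2 Bounds on the Running Time

*Randomized ETH* asserts that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $m$ clauses in time $O(2^{cm})$. By the sparsification lemma [14], this is equivalent to the usual formulation in terms of variables. Randomized algorithms below must succeed with probability at least $2/3$.

**Theorem 4.** *Assume randomized ETH. Fix $t\ge2$ and $0<\varepsilon<1$, take $\eta_0,C_0$ from Theorem 3, and put $C=C_0+2$. Let $s=s(n)$ be an integer function, computable in time polynomial in $n$, with $s(2n)=O(s(n))$ and $(\log\log n)^C\le s\le n$ for large $n$. Put $\eta=\eta_0\min\{1,(\log n)/s\}$. Then no randomized algorithm with running time*
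$$n^{\,O(1)+s/(\log s+\log\log n)^C}$$
*distinguishes graphs with $\theta_t(G)\le n^\varepsilon$ from graphs satisfying the conclusion of Theorem 3(b). In particular, no such algorithm finds a $t$-cover by at most $(n/s)^t$ $\eta$-near cliques in every graph with $\theta_t(G)\le n^\varepsilon$.*

Choosing $s$ of order $(\log n)/\eta$ gives the counterpart of Theorem 1.

**Theorem 5.** *Assume randomized ETH, and let $t,\varepsilon,\eta_0,C$ be as in Theorem 4. Let $\eta=\eta(n)$ be rational and computable in time polynomial in $n$, with $\eta(n)=O(\eta(2n))$ and $n^{-1+\varepsilon}\le\eta\le\eta_0$ for large $n$. Put $L=(\log n)/\eta$. On graphs with $\theta_t(G)\le n^\varepsilon$:*

*(a) a $t$-cover by $O(n^\varepsilon\log n)$ $\eta$-near cliques can be found in time $n^{O(L)}$;*

*(b) no randomized algorithm with running time $n^{L/(\log L)^{C+1}}$ finds a $t$-cover by at most $(n/L)^t$ $\eta$-near cliques in every such graph.*

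Both theorems are proved in Appendix 6.4. In the stated range, $(n/L)^t\ge n^{\varepsilon t}/(\log n)^t$, which exceeds the size in (a). Hence the exponent in Theorem 1 is optimal up to a power of $\log L$.

## 5 Consequences for Community Detection

We now take $t=3$, fix $\varepsilon$ and a constant $\eta\le\eta_0$, and assume randomized ETH. For graphs with $\theta_3(G)\le n^\varepsilon$, and $s$ as in Theorem 4, the results are as follows.

| Number of $\eta$-near cliques sought | Sufficient time | Insufficient time |
|---|---|---|
| $(n/s)^3$, where $(\log\log n)^C\le s\le\log n$ | $n^{O(s)}$ | $n^{O(1)+s/(\log\log n)^{C+1}}$ |
| $O(\theta_3(G)\log n)$ | $n^{O(\log n)}$ | $n^{\log n/(\log\log n)^{C+1}}$ |

The first upper bound is Theorem 2 with $\lceil 24s/\eta\rceil$ in place of $s$.

Taking $s=\lceil(\log\log n)^C\rceil$ shows that no polynomial-time method can guarantee to beat the cubic bound of [1] by more than a power of $\log\log n$ on these graphs. This includes any annealing procedure run for polynomially many rounds, if its communities must be $\eta$-near cliques that cover all edges and triangles. Since Theorem 4 concerns a decision problem, the same barrier applies to estimating how many communities are needed.

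The hard instances also tolerate partial covers. In case (b) of Theorem 3 there are at least $(n/3)^3$ triangles, and each near clique contains fewer than $s^3$ of them. Covering any fixed fraction of the triangles therefore takes $\Omega((n/s)^3)$ near cliques.

There is also a consequence for a single community. In case (a), the graph has no isolated vertices, so it contains a clique of size at least $n^{1-\varepsilon}$. Hence time $n^{\log n/(\log\log n)^{C+1}}$ does not suffice to distinguish graphs with such a clique from graphs with no $\eta$-near clique on $\log n$ or more vertices. This raises the size gap in [11] from $2^{\Omega(\log n/\log\log n)}$ to $n^{1-\varepsilon}/\log n$, at the price of assuming the randomized form of ETH.

Our constant $\eta_0$ is small and depends on $t$ and $\varepsilon$. We do not know whether the same gaps hold for a tolerance such as $\eta=0.1$. We also make no claim about approximating the annealing score of [1], which is a different objective.

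## 6 Appendix

### 6.1 Proof of the Algorithmic Guarantees

**Proof of Theorem 1.** A clique contained in $S$ either avoids $v$ or lies in $N[v]$. Hence every clique of $G$ lies in some listed set.

Both branches shrink $S$, so the recursion has depth at most $n$. The second branch multiplies $|S|-1$ by less than $1-\eta$, and branching requires $|S|-1\ge1$. A path in the recursion tree therefore takes the second branch at most $1+(\ln n)/\eta$ times. A leaf is determined by the depths at which this happens, so the list has at most $(n+1)^{1+(\ln n)/\eta}$ members. This gives the running time.

Let $\theta=\theta_t(G)$, which we may assume is positive. Some $\theta$ listed sets form a $t$-cover, so each greedy choice covers at least a $1/\theta$ fraction of the remaining cliques. After $j$ choices, fewer than $n^te^{-j/\theta}$ remain. None remain when $j=\lceil t\theta\ln n\rceil$. ∎

**Proof of Theorem 2.** Search exhaustively for a clique $K$ of size $s$. If there is none, each member of an optimal clique cover contains at most $s^t$ cliques of sizes $2,\dots,t$. We then output all cliques of these sizes.

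Otherwise, split $V(G)$ into at most $8tn/(\eta s)$ blocks of size at most $\lfloor\eta s/(2t)\rfloor$. For every $t$-tuple of blocks, output their union with $K$. These sets form a $t$-cover. In any such set $Q$, every nonadjacent pair meets $Q\setminus K$, and $|Q\setminus K|\le\eta|Q|/2$. Thus $Q$ has at most $\eta|Q|(|Q|-1)/2$ nonadjacent pairs. ∎

### 6.2 Construction of the Base Graph

A *label cover* instance consists of a bipartite multigraph $(U,V,E)$, alphabets $\Sigma_U,\Sigma_V$, and a map $\pi_e:\Sigma_V\to\Sigma_U$ for each edge $e=uv$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell_v)=\ell_u$. The *value* is the largest fraction of edges satisfied by a labeling. We use the following result.

**PCP theorem** ([15, Theorem 1.2]). *For every $\delta>0$, there is a polynomial-time map from 3-CNF formulas of size $m$ to label cover instances of size at most $m(\log m)^{O_\delta(1)}$, with alphabets of size $O_\delta(1)$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\delta$.*

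We first bound the degrees by a standard sampling argument.

**Lemma 1.** *With a randomized reduction, one may also require maximum degree $O_\delta(1)$. Satisfiable formulas always give value $1$, and unsatisfiable formulas give value at most $\delta$ with probability at least $0.98$.*

**Proof.** Apply the PCP theorem with $\delta/4$, and let $\sigma$ bound the alphabet sizes. Replace each vertex by as many copies as its degree. Put $d=\lceil8(2\ln\sigma+5)/\delta^2\rceil$ and make $d|E|$ independent draws. Each draw picks a uniform edge and places its constraint between uniform copies of its endpoints. Value $1$ is preserved.

In the unsatisfiable case, fix a labeling of the copies. It satisfies a draw with probability at most $\delta/4$, as one sees by giving each original vertex the label of a random copy. By Hoeffding's inequality, the probability that some labeling satisfies more than a $\delta/2$ fraction of the draws is at most
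$$\sigma^{2|E|}e^{-\delta^2d|E|/8}<0.01.$$

A draw meets a given copy with probability $1/|E|$. It therefore shares an endpoint with at most $2d$ other draws in expectation. Delete every draw for which this number exceeds $400d$. By two applications of Markov's inequality, more than half of the draws are deleted with probability at most $0.01$. In that event, output a fixed satisfiable instance. Otherwise output the remaining draws, discarding isolated vertices. Their maximum degree is at most $400d+1$, and the deletion at most doubles the value. ∎

Fix an integer $k\ge1$ and apply Lemma 1 with $\delta=2^{-2k^2}/k^2$. Call the resulting instance $(U,V,E)$, and let $\sigma$ bound its alphabet sizes. Constants in the rest of this subsection depend only on $k$.

**Padded labels.** Put $R=\sigma^{k+1}2^{6k+5}$ and define the alphabets
$$\Lambda_u=\Sigma_U\times[R],\qquad \Lambda_v=\Sigma_V\times[R]^{N(v)},$$
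where $N(v)$ is the set of neighbors of $v$. For $e=uv$, extend the projection by
$$\bar\pi_e\big(\ell_v,(\rho_{u'})_{u'\in N(v)}\big)=(\pi_e(\ell_v),\rho_u).$$
These alphabets have constant size. Forgetting the second components shows that padding does not increase the value. A labeling $\ell$ and a vector of *pads* $\rho\in[R]^U$ determine padded labels
$$\bar\ell_u=(\ell_u,\rho_u),\qquad \bar\ell_v=(\ell_v,\rho|_{N(v)}).$$

**The test.** A proof consists of $\pm1$-valued tables $A_{u,i}$ on $\{\pm1\}^{\Lambda_u}$, and $B_{v,j}$ and $Z_{v,i,j}$ on $\{\pm1\}^{\Lambda_v}$, for all $u\in U$, $v\in V$ and $i,j\in[k]$. Each $Z$-table has one variable for each pair $\{h,-h\}$, so that $Z_{v,i,j}(-h)=-Z_{v,i,j}(h)$. Put $\tau=1/(4k^2)$.

1. Choose $u$ with probability $\deg(u)/|E|$. Choose independent uniform edges $e_j=uv_j$ at $u$, for $j\in[k]$.
2. Independently for all $i,j\in[k]$, choose uniform $f_i\in\{\pm1\}^{\Lambda_u}$ and $g_j\in\{\pm1\}^{\Lambda_{v_j}}$. Also choose $\mu_{ij}\in\{\pm1\}^{\Lambda_{v_j}}$ with independent entries, each equal to $-1$ with probability $\tau$.
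3. Put $h_{ij}=(f_i\circ\bar\pi_{e_j})\,g_j\,\mu_{ij}$. Accept if
$$Z_{v_j,i,j}(h_{ij})=A_{u,i}(f_i)\,B_{v_j,j}(g_j)\quad\text{for all }i,j.$$

We call an outcome of the random choices a *test*, and $u$ its *center*. A test reads $2k+k^2$ variables, all from different tables. It has $2^{2k}$ accepting assignments, or *views*. Each view is specified by the values $a_i=A_{u,i}(f_i)$ and $b_j=B_{v_j,j}(g_j)$.

The next lemma is the soundness bound of [16]. We include a proof for our version of the tables, following [17, 18].

**Lemma 2.** *If the label cover has value at most $\delta$, every proof is accepted with probability at most $2^{1-k^2}$.*

**Proof.** The acceptance probability is $2^{-k^2}\sum_{S\subseteq[k]^2}T_S$, where
$$T_S=\mathbb E\prod_{(i,j)\in S}A_{u,i}(f_i)\,B_{v_j,j}(g_j)\,Z_{v_j,i,j}(h_{ij}).$$
It suffices to show that $|T_S|\le2^{-k^2}$ for $S\neq\emptyset$. After renaming indices, assume that $(1,1)\in S$.

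Let $\xi$ consist of $u$, the functions $f_2,\dots,f_k$, and all $e_j,g_j,\mu_{ij}$ with $j\ge2$. Condition on $\xi$, on $e_1$, and on $\mu_{i1}$ for $i\ge2$. The product then has the form
$$F_\xi(f_1)\,F'(g_1)\,Z(h_{11}),\qquad Z=Z_{v_1,1,1}.$$
Here $F_\xi$ collects all $A$-factors and all factors with $j\ge2$, so this function is determined by $\xi$. Both $F_\xi$ and $F'$ take values $\pm1$.

For $\beta\subseteq\Lambda_{v_1}$, let $\beta^*\subseteq\Lambda_u$ be the set of labels with an odd number of $\bar\pi_{e_1}$-preimages in $\beta$. Expanding $Z$ in its Fourier series and averaging over $f_1,g_1,\mu_{11}$ gives
$$\sum_\beta\widehat Z(\beta)\,\widehat{F_\xi}(\beta^*)\,\widehat{F'}(\beta)\,(1-2\tau)^{|\beta|}.$$
Since $Z$ is odd, only sets $\beta$ of odd size contribute, and for these $\beta^*\ne\emptyset$. Also $(1-2\tau)^{2|\beta|}\le e^{-4\tau|\beta|}\le k^2/|\beta|$. The Cauchy–Schwarz inequality and Parseval's identity now give
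$$T_S^2\le k^2\,\mathbb E_{\xi,e_1}\sum_{|\beta|\text{ odd}}\frac{\widehat Z(\beta)^2\,\widehat{F_\xi}(\beta^*)^2}{|\beta|}.\tag{1}$$

Define a random padded labeling as follows. Each $v$ picks $\beta$ with probability $\widehat{Z_{v,1,1}}(\beta)^2$, and then a uniform element of $\beta$. Each $u$ samples $\xi$ conditioned on the center being $u$, picks $\gamma$ with probability $\widehat{F_\xi}(\gamma)^2$, and takes any element of $\gamma$. If $\gamma$ is empty, it takes an arbitrary label.

When $\gamma=\beta^*$, the edge is satisfied with probability at least $1/|\beta|$. The edge $e_1$ is uniform in $E$, and is independent of $\xi$ given $u$. Hence the expectation in (1) is at most the value of the padded instance. Thus $T_S^2\le k^2\delta=2^{-2k^2}$. ∎

Consider a test, a view $(a,b)$, and an assignment $\ell$ of unpadded labels to $u,v_1,\dots,v_k$. Let $\mathcal E(\ell,a,b)$ be the event, over uniform pads $\rho$, that
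$$f_i(\bar\ell_u)=a_i,\qquad g_j(\bar\ell_{v_j})=b_j,\qquad \mu_{ij}(\bar\ell_{v_j})=1\qquad\text{for all }i,j.$$
This event depends only on the pads within distance two of $u$. Call the test *balanced* if $\Pr_\rho[\mathcal E(\ell,a,b)]\ge2^{-2k-1}$ for every $\ell,a,b$. This property can be checked by a constant-size enumeration.

**Lemma 3.** *A random test is balanced with probability at least $1/2$.*

**Proof.** Fix $u,e_1,\dots,e_k$ and $\ell,a,b$. Regard $X=\Pr_\rho[\mathcal E(\ell,a,b)]$ as a function of the random $f_i,g_j,\mu_{ij}$. Then
$$\mathbb EX=2^{-2k}(1-\tau)^{k^2}\ge\tfrac34\,2^{-2k}.$$
Every padded label in the definition of $\mathcal E$ includes $\rho_u$. For two pad vectors that differ at $u$, the conditions therefore involve disjoint entries of the random functions, and are independent. It follows that $\operatorname{Var}X\le1/R$.

By Chebyshev's inequality, $\Pr[X<2^{-2k-1}]\le2^{4k+4}/R$. Summing over the at most $\sigma^{k+1}2^{2k}$ choices of $\ell,a,b$ gives at most $1/2$. ∎

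**Lemma 4.** *For every $k\ge1$ there are constants $\Delta\ge1$ and $c$, and a randomized polynomial-time reduction with the following properties. It maps a formula $\varphi$ with $m\ge2$ clauses to graphs $H\subseteq D$ on a common set of $N$ vertices, where $1\le N\le c\,m(\log m)^c$ and $D$ has maximum degree at most $\Delta$.*

*(a) If $\varphi$ is satisfiable, there is a random independent set $I$ of $H$ such that $\Pr[W\subseteq I]\ge2^{-(2k+1)|W|}$ for every independent set $W$ of $D$.*

*(b) If $\varphi$ is unsatisfiable, then with probability at least $0.98$, every independent set of $H$ has at most $2^{-k^2}N$ vertices.*

**Proof.** Degrees and alphabets are bounded, so there is a constant integer $J$ such that every test has probability a multiple of $1/(J|E|)$. List the tests with the corresponding multiplicities. The list has $J|E|$ entries, of which $J\deg(u)$ have center $u$.

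The vertices of $H$ are the pairs consisting of a balanced entry of the list and one of its views. By Lemma 3,
$$2^{2k-1}J|E|\le N\le2^{2k}J|E|.$$
Join two vertices in $H$ if their views give opposite values to some variable. Join two distinct vertices in $D$ if their centers are at distance at most four in the label cover graph. Then $D$ has bounded degree. Tests that share a variable have centers at distance at most two, so $H\subseteq D$.

For (b), an independent set of $H$ contains at most one view of each list entry, and its views extend to a single proof. By Lemmas 1 and 2, with probability at least $0.98$ every such set has size at most $2^{1-k^2}J|E|\le2^{-k^2}N$.

For (a), fix a labeling $\ell$ that satisfies all edges, and choose uniform pads. Let $I$ consist of the vertices whose event $\mathcal E(\ell,a,b)$ occurs. All these views agree with the proof
$$A_{u,i}(f)=f(\bar\ell_u),\qquad B_{v,j}(g)=g(\bar\ell_v),\qquad Z_{v,i,j}(h)=h(\bar\ell_v),$$
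because $\mathcal E(\ell,a,b)$ implies $h_{ij}(\bar\ell_{v_j})=a_ib_j$. Hence $I$ is independent in $H$. Each vertex belongs to $I$ with probability at least $2^{-2k-1}$, since its test is balanced. For the vertices of an independent set of $D$, these events depend on disjoint sets of pads, and so are mutually independent. ∎

### 6.3 Proof of the Gap Reduction

Put
$$k=\lceil192t/\varepsilon\rceil,\qquad \eta_0=\frac{2^{-k^2}}{2t^2},\qquad r=\Big\lceil\frac{16\log n}{k^2}\Big\rceil,\qquad q=\Big\lfloor\frac st\Big\rfloor.$$
Apply Lemma 4 with this $k$. By taking $C_0$ large, we may assume that $n$ and $q$ exceed any required constants, that $r\le32(\log n)/k^2$, and that $qr$ is at least the order of $H$.

Replace $H$ and $D$ by as many disjoint copies as fit in $qr$ vertices. Their order $N$ now satisfies
$$qr/2\le N\le qr.$$
Both conclusions of Lemma 4 are preserved, if $I$ is drawn independently in each copy.

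A *word* is a sequence of $r$ vertices of $H$, with repetitions allowed, no two of which are adjacent in $H$. Sample a word one entry at a time, choosing uniformly among the vertices with no $H$-neighbor among the earlier entries. For $q\ge4\Delta$, each step has at least $N-\Delta r\ge N/2$ choices. In particular,
$$\text{each word has probability at most }(2/N)^r.\tag{2}$$
Two words *conflict* if an entry of one is adjacent in $H$ to an entry of the other.

Give each of $n$ vertices an independently sampled word, and split the vertices into $t$ equal parts. Two vertices are nonadjacent in $G$ exactly when they lie in the same part and their words conflict. Then $G$ contains $T(n,t)$. Since $m,N=O(n\log n)$, the construction takes time polynomial in $n$.

**Lemma 5.** *If $\varphi$ is satisfiable, then $\theta_t(G)\le n^\varepsilon$ with probability at least $0.99$.*

**Proof.** We first show that any $t$ words have few dependent entries. Fix $t$ vertices of $G$, and list the $tr$ entries of their words in the order of sampling. Call an entry *crowded* if it equals, or is $D$-adjacent to, an earlier entry of the list. Given the earlier entries, this has probability at most
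$$\frac{tr(\Delta+1)}{N/2}\le\frac{4t(\Delta+1)}q=:p.$$
Put $\lambda=\log(\Delta+1)$. For $p\le1$, the probability of more than $r/\lambda$ crowded entries is at most $2^{tr}p^{r/\lambda}$. There are at most $n^t\le2^{k^2tr/16}$ choices of the $t$ vertices. So the probability that some choice has more than $r/\lambda$ crowded entries is at most
$$\big(2^{t+k^2t/16}\,p^{1/\lambda}\big)^r\le0.01$$
when $q$ is large. Assume from now on that no choice does. The same bound then holds for smaller sets of vertices.

Next we define a random clique of $G$. Independently for each part $P$, draw $I_P$ as in Lemma 4(a). Also draw an independent random set $Y_P$ that contains each vertex of $H$ independently with probability $1/(\Delta+1)$. Let
$$I'_P=\{x\in I_P\cup Y_P:\ x\text{ has no }H\text{-neighbor in }Y_P\}.$$
Every edge of $H$ inside $I_P\cup Y_P$ has an endpoint in $Y_P$, and its other endpoint is excluded from $I'_P$. Hence $I'_P$ is independent in $H$. Let $Q$ contain, from each part $P$, the vertices whose words have all their entries in $I'_P$. Then $Q$ is a clique of $G$.

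Fix a clique $K$ of $G$ with at most $t$ vertices. The entries of the words of $K\cap P$ form an independent set $W_P$ of $H$. Let $W_P^0\subseteq W_P$ consist of those entries that are not crowded in the list for $K$. Then $W_P^0$ is independent in $D$, and
$$\sum_P|W_P|\le tr,\qquad\sum_P|W_P\setminus W_P^0|\le r/\lambda.$$

We have $K\subseteq Q$ if, for every $P$, the following three events occur:

- $W_P^0\subseteq I_P$;
- $W_P\setminus W_P^0\subseteq Y_P$;
- $Y_P$ contains no $H$-neighbor of $W_P$.

These events are independent, because the neighbors of $W_P$ lie outside $W_P$. There are at most $\Delta|W_P|$ such neighbors, so the third event has probability at least $e^{-|W_P|}$. Therefore
$$\Pr[K\subseteq Q]\ge2^{-(2k+1)tr}(\Delta+1)^{-r/\lambda}e^{-tr}\ge2^{-3ktr}\ge n^{-96t/k}\ge n^{-\varepsilon/2}.$$
After $\lfloor n^\varepsilon\rfloor$ independent draws of $Q$, the expected number of uncovered cliques $K$ is at most $n^t\exp(-n^{\varepsilon/2}/2)<1$. Some outcome is therefore a $t$-cover. ∎

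**Lemma 6.** *Suppose that every independent set of $H$ has at most $2^{-k^2}N$ vertices. With probability at least $1-2^{1-qr}$, every $q$ of the $n$ sampled words contain more than $\min\{2^{-k^2}q^2,\ qr/8\}$ conflicting pairs.*

**Proof.** Put $w=qr$ and $z=\lfloor\min\{2^{-k^2}q^2,w/8\}\rfloor$. Call a $q\times r$ array of vertices of $H$ *bad* if every row is a word and at most $z$ pairs of rows conflict. We first bound the probability that an array with independent uniform entries is bad. Join two cells if their entries are adjacent in $H$.

**Case 1:** *The cells have no matching of size $\lceil w/4\rceil$.*

A maximal matching leaves more than $w/2$ cells uncovered, and their entries form an independent set of $H$. There are at most $2^w$ choices of these cells and at most $2^N\le2^w$ independent sets. This case thus has probability at most
$$2^{2w}\,2^{-k^2w/2}.\tag{3}$$

**Case 2:** *The cells have a matching of size $\lceil w/4\rceil$.*

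Generate the array by drawing a list of $w$ entries and then assigning them to the cells by a uniform bijection. Whether Case 2 holds depends only on the list. Condition on the list, and fix a matching of this size in it.

If the array is bad, there is a set $\Gamma$ of exactly $z$ pairs of distinct rows such that every matched pair lands in a pair of $\Gamma$. This is impossible for $z=0$, so assume $z\ge1$ and put $y=z/q^2\le2^{-k^2}$.

Fix $\Gamma$, and place the matched pairs one at a time. Before each step more than $w/2$ cells are free, so at least $w^2/8$ ordered pairs of distinct cells are available. At most $2zr^2$ of them correspond to $\Gamma$. Each step therefore lands in $\Gamma$ with conditional probability at most $16y<1$.

The number of choices of $\Gamma$ is at most $(eq^2/(2z))^z\le(2/y)^{w/8}$. Hence the probability of a bad array in this case is at most
$$(2/y)^{w/8}(16y)^{w/4}=(512y)^{w/8}\le2^{-(k^2-9)w/8}.\tag{4}$$

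The bound (3) is smaller than the last expression in (4). By (2), passing from uniform arrays to $q$ sampled words increases probabilities by a factor of at most $2^w$. There are at most $n^q\le2^{k^2w/16}$ choices of $q$ sampled words. The total failure probability is therefore at most
$$2^{k^2w/16}\cdot2^w\cdot2\cdot2^{-(k^2-9)w/8}=2\cdot2^{-(k^2-34)w/16}\le2^{1-w}.\qquad∎$$

**Proof of Theorem 3.** Part (a) is Lemma 5.

If $\varphi$ is unsatisfiable, the conclusions of Lemmas 4(b) and 6 hold together with probability at least $0.9$. Then, in every set of $q$ vertices from one part, the fraction of nonadjacent pairs exceeds
$$\min\Big\{2^{1-k^2},\frac r{4q}\Big\}\ge2^{-k^2}\min\Big\{1,\frac{\log n}s\Big\}=2t^2\eta.$$
By averaging over $q$-subsets, the same holds for every larger set within a part.

Let $Q$ have at least $s$ vertices. Its largest intersection $Q'$ with a part satisfies $|Q'|\ge|Q|/t\ge q\ge2$, and so
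$$\binom{|Q'|}2\ge\frac{|Q|^2}{4t^2}\ge\frac1{2t^2}\binom{|Q|}2.$$
Thus $Q$ has more than $\eta\binom{|Q|}2$ nonadjacent pairs, and is not an $\eta$-near clique.

Finally, $G$ has $(n/t)^t$ cliques with one vertex in each part. By the inequality of arithmetic and geometric means, a set of fewer than $s$ vertices contains fewer than $(s/t)^t$ of them. Every $t$-cover by $\eta$-near cliques therefore has more than $(n/s)^t$ members. ∎

### 6.4 Proof of the Running Time Bounds

**Proof of Theorem 4.** Let $\varphi$ have $m$ clauses, with $m$ large. Take the least $n$ of the form $t2^j$ for which
$$X:=s(n)\log n\ge C_0\,m(\log m)^{C_0}.$$
Then $n\to\infty$ with $m$, so the hypotheses of Theorem 3 hold. Minimality and $s(2n)=O(s(n))$ give $X=O(m(\log m)^{C_0})$. Since $X\ge m$,
$$\frac X{(\log X)^{C_0+1}}=O\Big(\frac m{\log m}\Big).\tag{5}$$

The assumption $s\ge(\log\log n)^C$ gives $\log X=\log s+\log\log n\le2s^{1/C}$ for large $n$. Hence $(\log X)^{C_0+1}\le s$ for large $n$, and (5) yields $\log n=X/s=O(m/\log m)$.

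Finding $n$, constructing $G$ and running the supposed algorithm, stopped at its time bound, therefore take total time
$$n^{O(1)}\,2^{X/(\log X)^C}=2^{O(m/\log m)}.$$
The answer identifies whether $\varphi$ is satisfiable with probability at least $0.9\cdot\frac23=0.6$. A constant number of repetitions then contradicts randomized ETH.

A proposed cover can be checked in polynomial time. An algorithm that finds the stated cover would therefore distinguish the two cases, which proves the last assertion. ∎

**Proof of Theorem 5.** Part (a) is Theorem 1.

For (b), put $s=\lfloor\eta_0L\rfloor$. For large $n$ we have $\lfloor\log n\rfloor\le s\le n$, and $s$ satisfies the other hypotheses of Theorem 4. Also $\eta\le\eta_0\min\{1,(\log n)/s\}$ and $(n/L)^t\le(n/s)^t$. A cover as in (b) is therefore a cover of the kind considered in Theorem 4.

Since $s\ge\eta_0L/2$ and $\log s+\log\log n\le2\log L$, we have
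$$\frac L{(\log L)^{C+1}}\le\frac s{(\log s+\log\log n)^C}$$
for large $n$. Theorem 4 now applies. ∎
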